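# Interactive Clustering of Hyperplanes with Optimally Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the query complexity of clustering $m$ points on $k$ hyperplanes of $\mathbb{R}^d$ in the split-and-merge model of Balcan and Blum. Lelkes and Reyzin solved this problem with $O(k^{d+1})$ queries in $O(d\,m^{d+1})$ time, and asked whether the exponential dependence on $d$ can be reduced. We give a deterministic algorithm that makes $O(kd\log k)$ queries and runs in time $m^2\cdot O(k\log k)^d$. We prove that $\Omega(kd\log k)$ queries are necessary for all $k\ge2$ and $d\ge3$, even with randomization. For algorithms that propose only pure clusters, the answer in fixed dimension is $\Theta(k^{d-1})$. Finally, if learning with errors is exponentially hard, then the exponent in our running time is nearly optimal.

**Keywords:** Interactive clustering · Query learning · Hyperplanes · Multiplicative weights · Lower bounds

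## 1 Introduction

In the interactive clustering model of Balcan and Blum [5], a learner proposes clusterings of a data set. A teacher responds by pointing to a cluster that should be split, or to two clusters that should be merged. The teacher never says how to split a cluster, and may choose the least helpful correction available.

A basic geometric problem in this model is to cluster $m$ points that lie on $k$ unknown hyperplanes of $\mathbb{R}^d$. Lelkes and Reyzin [13, Theorem 2] showed that $O(k^{d+1})$ queries and $O(d\,m^{d+1})$ time suffice. Their first open problem concerns the exponential dependence on $d$. We show that this dependence can be removed from the number of queries, and that under a cryptographic assumption it cannot also be removed from the running time. Our results are as follows.

- We cluster hyperplanes with $O(kd\log k)$ queries in time $m^2\cdot O(k\log k)^d$. The number of queries is independent of the sample size, and the exponent of $m$ is independent of the dimension. (Section 4)
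- We give an algorithm that runs in time $\mathrm{poly}(m,k,d)$, proposes only pure clusters, and makes at most $\binom{k+d-1}{d-1}$ queries. For fixed $d$ this is optimal among algorithms with pure clusters, up to a constant factor. (Section 5)
- We prove an unconditional lower bound of $\Omega(kd\log k)$ queries. Hence **the query complexity of clustering hyperplanes is $\Theta(kd\log k)$ for all $k\ge2$ and $d\ge3$.** (Section 6)
- Assuming exponential hardness of learning with errors, we show that for large $d$, and $k$ at least a fixed power of $d$, using at most $m/32$ queries requires time $k^{\Omega(d/\log(d\log k))}$. (Section 7)

## 2 The Model

The learner receives a set $S$ of $m$ points in $\mathbb{R}^d$ and an integer $k$. We assume $k,d\ge2$. There are unknown affine hyperplanes $H_1,\dots,H_k$ such that each point of $S$ belongs to exactly one of them. The *target clusters* are the nonempty sets among $S\cap H_1,\dots,S\cap H_k$. A subset of $S$ is *pure* if it is contained in a target cluster.

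A query is a partition of $S$, called a *hypothesis*, with any number of parts. If it is the target clustering, the interaction ends. Otherwise the teacher issues a valid request of its choice. A `split` request names an impure hypothesis cluster. A `merge` request names two hypothesis clusters whose union is pure. Starting from singletons and obeying all requests takes at most $m$ queries. We call this the *trivial algorithm*.

Our upper bounds on time count arithmetic operations and comparisons. On rational inputs, the bit complexity is larger by a factor polynomial in $k$ and the input length. We write $[n]=\{1,\dots,n\}$, and $\log$ denotes the binary logarithm.

A *flat* is an affine subspace, possibly empty, and $\mathrm{aff}(P)$ is the smallest flat containing $P$. A subset $P$ of a finite set $S$ is *closed* in $S$ if $S\cap\mathrm{aff}(P)=P$. Its *dimension* is that of $\mathrm{aff}(P)$. The following standard observation lets us construct instances in any ambient dimension.

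**Lemma 1.** *Every finite set $S\subset\mathbb{R}^n$ has an injection into $\mathbb{R}^d$ under which each partition of $S$ into at most $k$ closed sets of dimension at most $d-1$ becomes a target clustering for $k$ hyperplanes.*

*Proof.* A generic linear map $\mathbb{R}^n\to\mathbb{R}^d$ preserves the affine independence of all affinely independent subsets of $S$ with at most $d+1$ points. It is therefore injective on $S$, and closed sets of dimension at most $d-1$ remain closed. A generic hyperplane through the image of such a set contains no other sample point. If there are fewer than $k$ parts, add hyperplanes that miss the sample. □

## 3 Previous Work

Balcan and Blum [5] gave a generic algorithm that makes $O(k^3\log|C|)$ queries for a finite class $C$ of clusterings. Awasthi and Zadeh [4] reduced this to $O(k\log|C|)$. Emamjomeh-Zadeh and Kempe [10] obtained $O(k\log M)$ queries when each cluster comes from a family of $M$ sets. Hyperplanes cut out at most $(m+1)^d$ subsets of a sample, so their result gives $O(kd\log m)$ queries for our problem. This bound grows with the sample, and a direct implementation keeps track of $m^{O(kd)}$ candidate clusterings. Awasthi, Balcan and Voevodski [3] studied a variant with local edits and stability assumptions on the data.

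The closest work is that of Lelkes and Reyzin [13]. Their algorithm finds pure sets by a pigeonhole argument and then obeys `merge` requests. They also noted that $k$ requests suffice in the plane, so the condition $d\ge3$ in our lower bound is necessary. Their cryptographic lower bounds concern threshold circuits, formulas and automata.

Bounds of the form $\Theta(kd\log k)$ are known for the VC dimension of $k$-fold unions. See Eisenstat and Angluin [9] for abstract set systems, and Csikós, Kupavskii and Mustafa [8] for half-spaces. In those problems the sets may overlap and need not cover the sample. Our lower bound needs hyperplanes that partition the sample exactly, and most of its proof is devoted to this requirement. We credit other techniques where we use them.

## 4 Clustering Hyperplanes with Few Queries

The learner keeps a weighted list of flats. Each entry is a guess that the flat lies inside a target hyperplane. A set of points is treated as pure when the flats containing it carry at least a $1/(4k)$ fraction of the weight. A `split` request refutes all flats containing the named cluster. A `merge` request rewards the flats that contain both clusters. Every other flat produces a larger flat of smaller weight. A correct guess can be enlarged only $d-1$ times, so it must eventually collect many rewards.

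The multiplicative update is in the spirit of Littlestone's Winnow [14]. Branching into hypotheses of discounted weight is a technique of online learning, used for example by Auer and Long [2]. Forming maximal sets that have sufficient support goes back to the version space algorithms of [4,5]. Here the weights are placed on individual flats, which are generated from the teacher's requests.

Let $\theta=1/(4k)$, and let $W$ be the current total weight of the list. Call $A\subseteq S$ *heavy* if the entries containing $A$ have total weight at least $\theta W$. The same flat may occur in several entries.

**Algorithm 1.** Cluster-Weighted-Flats

```
initialize the list with the empty flat, of weight 1.
repeat
  start with no clusters.
  for each point x of S do
    add x to the first cluster A for which A ∪ {x} is heavy.
    if there is no such cluster, open the cluster {x}.
  end for
  output the clusters as the hypothesis.
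  on a split request to A:
    delete all entries that contain A.
  on a merge request to A and B:
    for each entry F, of weight w, present before the request do
      if F contains A ∪ B then
        change its weight to 2w.
      else if aff(F ∪ A ∪ B) has dimension at most d − 1 then
        keep F, and add its child aff(F ∪ A ∪ B) with weight θw.
      end if
    end for
until the hypothesis is accepted
```

**Theorem 1.** *Algorithm 1 makes at most $6k(d-1)\ln(8k)+1$ queries and runs in time $m^2\cdot O(k\log k)^d$. The implied constant is absolute.*

*Proof.* Every hypothesis has two properties. First, each cluster with at least two points is heavy, by construction. Second, no union of two clusters is heavy. Indeed, suppose $A$ was opened before $B$, and let $b$ be the first point of $B$. Then $A'\cup\{b\}$ was not heavy for some $A'\subseteq A$, so its superset $A\cup B$ is not heavy either.

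A singleton cannot be split. By the first property, a `split` request multiplies $W$ by at most $1-\theta$. On a `merge` request, the second property shows that doubling adds at most $\theta W$ to the total weight. The children add at most another $\theta W$. Thus, after $M$ merges and $R$ splits,
$$W\le(1+2\theta)^M(1-\theta)^R\le\exp\Big(\frac{M}{2k}-\frac{R}{4k}\Big).\tag{1}$$

Each `merge` request concerns a subset of one target cluster. Choose $i$ such that $M_i\ge M/k$ of them concern $S\cap H_i$. We follow an entry $F\subseteq H_i$ through the execution, starting with the empty flat. Such an entry is never deleted, because $S\cap F$ is pure, and its weight never decreases.

Consider a request to merge $A,B\subseteq H_i$. If $F$ contains $A\cup B$, its weight doubles. Otherwise $\mathrm{aff}(F\cup A\cup B)\subseteq H_i$, so this child is added to the list, and we follow it from then on. The first child has dimension at least one, and each later child has larger dimension than its parent. Hence we pass to a child $j\le d-1$ times. It follows that
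$$W\ge\theta^j2^{M_i-j}\ge(8k)^{-(d-1)}2^{M/k}.\tag{2}$$
Comparing (1) and (2) gives
$$\Big(\ln2-\frac12\Big)M+\frac R4\le k(d-1)\ln(8k).$$
Since $\ln2-\frac12>\frac16$, the number of requests never exceeds $T=6k(d-1)\ln(8k)$.

It remains to bound the time. An entry is determined by the rounds in which it and its nonempty ancestors were created. There are at most $d-1$ such rounds, so the length of the list is at most
$$\sum_{j=0}^{d-1}\binom{\lfloor T\rfloor}{j}\le\Big(\frac{eT}{d-1}\Big)^{d-1}\le\big(17k\ln(8k)\big)^{d-1}=:D.$$
Represent each flat by an affine basis of sample points. Computing a child, and finding the sample points on it, takes $O(md^3)$ operations. While forming the hypothesis, store for each cluster the set of entries that contain it. Each of the at most $m^2$ heaviness tests then takes $O(D)$ operations. The total is $O\big(TD(m^2+md^3)\big)=m^2\cdot O(k\log k)^d$. □

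*Remark 1.* The proof uses the dimension of the target flats, and does not use the fact that they are hyperplanes. The same query bound holds for $k$ flats of dimension at most $d-1$ in any ambient dimension and over any field. The time grows only polynomially with the ambient dimension.

## 5 Clustering with Pure Hypotheses

The algorithm of [13] never proposes an impure cluster. We call algorithms with this property *pure*. In this section we find their query complexity in fixed dimension, and show that they cannot avoid an exponential number of queries in general.

A union of $k$ hyperplanes is the zero set of a polynomial of degree $k$. This fact underlies generalized principal component analysis [19] and the linearization method of Arora and Ge [1]. We combine it with the observation that every `merge` request reveals a line on which the polynomial vanishes.

**Algorithm 2.** Cluster-Pure

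```
if m ≤ binom(k + d − 1, d − 1), run the trivial algorithm and stop.
let V be the space of polynomials of degree at most k on R^d.
repeat
  join distinct a, b in S if every polynomial in V vanishes on the line ab.
  output the connected components as the hypothesis.
  on a merge request to A and B:
    choose a in A and b in B.
    replace V by its subspace of polynomials vanishing on the line ab.
until the hypothesis is accepted
```

**Theorem 2.** *Algorithm 2 is pure, runs in time $\mathrm{poly}(m,k,d)$, and makes at most $\binom{k+d-1}{d-1}$ queries. Every pure algorithm needs at least $\big(1+\lfloor\frac{k-2}{d-1}\rfloor\big)^{d-1}$ queries in the worst case.*

*Proof.* For the upper bound we may assume $m>\binom{k+d-1}{d-1}$. Let $P$ be the product of affine functions defining $H_1,\dots,H_k$. Every line obtained from a request lies in some $H_i$, so $P$ always belongs to $V$. If $P$ vanishes on a line, then so does one of its factors. Joined points therefore belong to the same target cluster, and the algorithm is pure.

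Let $L_1,\dots,L_M$ be the lines obtained from the first $M$ requests. The two points defining $L_j$ were not joined. So there is a polynomial $p_j$ of degree at most $k$ that vanishes on $L_1,\dots,L_{j-1}$ but not identically on $L_j$. A generic hyperplane $G$ meets each $L_j$ in a point $g_j$ with $p_j(g_j)\ne0$, and contains a point $g_{M+1}$ with $P(g_{M+1})\ne0$. The values of $p_1,\dots,p_M,P$ at these points form a triangular matrix with nonzero diagonal. The restrictions of these polynomials to $G$ are thus linearly independent, and $M+1\le\binom{k+d-1}{d-1}$.

The initial dimension of $V$ is $\binom{k+d}{d}\le(k+1)m$. Vanishing on a line is equivalent to vanishing at $k+1$ of its points. Hence every step is linear algebra of polynomial size.

For the lower bound, let $r=1+\lfloor\frac{k-2}{d-1}\rfloor$ and $S=[r]^{d-1}\times\{0,1\}$. For $x\in[r]^{d-1}$, let $\mathcal T_x$ be the partition consisting of the singletons $\{(x,0)\}$ and $\{(x,1)\}$ and the sets
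$$\{(y,z)\in S:\ y_1=x_1,\dots,y_{j-1}=x_{j-1},\ y_j=a\},\qquad j\in[d-1],\ a\in[r]\setminus\{x_j\}.$$
It has at most $k$ parts, each closed and of dimension at most $d-1$. By Lemma 1 it is a possible target. So is the partition obtained from one fixed $\mathcal T_{x_0}$ by uniting its two singletons, and we take this as the actual target.

The teacher will only merge pairs $\{(x,0)\},\{(x,1)\}$. If the pair over $x$ has not yet been named, then $\mathcal T_x$ is consistent with all previous requests. A pure algorithm must then present both points as singletons, and the teacher can ask to merge them. This continues for $r^{d-1}$ rounds. □

Thus pure algorithms need $\Theta(k^{d-1})$ queries for fixed $d$. For $k=d+1$ they need at least $2^{d-1}$ queries, whereas Algorithm 1 makes $O(d^2\log d)$. Since $\binom{k+d-1}{d-1}\le d^k$, Algorithm 2 also has polynomial time and query complexity for constant $k$ in arbitrary dimension.

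## 6 A Matching Lower Bound on Queries

We now show that the query bound of Theorem 1 is optimal. We first describe a teacher that reveals a random labeling slowly. We then construct a large point set on which every labeling can be expressed by a partition into few lines.

### 6.1 A Teacher That Reads Few Labels

Let $X$ be a set of $N$ points with labels $f:X\to\{0,1\}$, and let $S=X\times\{0,1\}^2$. Write the points of $S$ as $(x,z_0,z_1)$. The four points over $x$ form the *square* of $x$. The value of $z_{f(x)}$ divides this square into two *halves*. A clustering of $S$ is *compatible* with $f$ if its restriction to every square is the partition into halves, and no cluster meets two squares with different labels.

The *label teacher* answers a query by repeating the following trial until it produces a request. It picks a point $x$ whose label it has not yet read. If there is none, it *gives up*. Otherwise there are two cases.

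1. Some hypothesis cluster $A$ meets both the square of $x$ and the square of another point $x'$. The teacher fixes such $A$ and $x'$, and reads $f(x')$ and $f(x)$. If the labels differ, it requests a `split` of $A$.
2. The square of $x$ is a union of hypothesis clusters. The teacher reads $f(x)$. If one of these clusters meets both halves, it requests a `split` of that cluster. Otherwise, if some half consists of two singleton clusters, it requests their `merge`.

This procedure runs in polynomial time and uses no information about the target other than $f$.

**Lemma 2.** *(a) If the target is compatible with $f$, then every request of the label teacher is valid. In particular, it gives up when presented with the target.*

*(b) If $f$ is uniformly random and independent of the learner's input and coins, then the label teacher gives up within the first $N/8$ queries with probability at most $e^{-N/16}$.*

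*Proof.* Part (a) follows from the definition of compatibility.

For (b), we claim that each trial produces a request with probability at least $1/2$, conditioned on the past. In the first case, $f(x)$ is a uniform bit independent of $f(x')$. In the second case, the trial fails only if the hypothesis divides the square exactly into its halves. This happens for at most one value of $f(x)$.

A trial reads at most two new labels. To give up within $N/8$ queries, the teacher must therefore perform at least $n=\lceil N/2\rceil$ trials, of which at most $N/8\le n/4$ succeed. If the interaction stops before $n$ trials, extend the sequence of trials with fair coins. The number of successes in the first $n$ trials stochastically dominates a binomial variable with parameters $n$ and $1/2$. By Hoeffding's inequality, it is at most $n/4$ with probability at most $e^{-n/8}\le e^{-N/16}$. □

For a compatible target, the label teacher extends to a legitimate teacher by answering in any valid way once it has given up. Consequently, a learner that finds the target within $N/8$ queries makes the label teacher give up within those queries.

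### 6.2 Matchings in Random Vertex Sets

A hypergraph is *linear* if any two edges share at most one vertex, and *$s$-uniform* if all edges have $s$ vertices. We write $|\mathcal E|$ for the number of edges of $\mathcal E$. We need to find many disjoint edges inside a random set of vertices. We use the nibble method of Rödl [17] and of Pippenger and Spencer [15], with a full proof because $s$ will grow with the degree. The first lemma analyzes one step.

**Lemma 3.** *Let $\mathcal E$ be a linear $s$-uniform hypergraph with $s\ge2$ and all degrees at most $\Delta$. Mark each edge with probability $\pi\le1/(2s\Delta)$, and toss a possibly biased coin for each vertex, all independently. A vertex survives if its coin shows heads and it lies in no marked edge. Suppose that every vertex survives with the same probability $\alpha$, and that $\mu=\alpha^{s-1}\Delta\ge40s^5$. Then the surviving vertices contain a subhypergraph $\mathcal E'$ with all degrees at most $(1+1/s)\mu$ and*
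$$\mathbb E|\mathcal E'|\ge\Big(1-\frac1{2s}\Big)\alpha^s|\mathcal E|.$$

*Proof.* Say that a set survives if all its vertices do. Let $c_v$ be the probability of heads at $v$, so that $\alpha=c_v(1-\pi)^{\deg v}$. Let $\Gamma(A)$ be the set of edges meeting a vertex set $A$. Then $A$ survives with probability
$$(1-\pi)^{|\Gamma(A)|}\prod_{v\in A}c_v\ge\alpha^{|A|}.$$
Let $\mathcal E'$ consist of the surviving edges all of whose vertices lie in at most $(1+1/s)\mu$ surviving edges.

Fix an edge $e$ and a vertex $v\in e$, and condition on the survival of $e$. A set $A$ disjoint from $e$ now survives with probability
$$(1-\pi)^{|\Gamma(A)\setminus\Gamma(e)|}\prod_{u\in A}c_u.$$
The sets $e'\setminus\{v\}$, for the other edges $e'$ through $v$, are disjoint from each other and from $e$. For any two distinct such sets $A$ and $A'$, linearity gives
$$|\Gamma(A)|=\sum_{u\in A}\deg u-(s-2),\qquad|\Gamma(A)\cap\Gamma(e)|\le s(s-1),\qquad|\Gamma(A)\cap\Gamma(A')|\le s^2.$$
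Put $\lambda=(1-\pi)^{-s^2}\le1+s/\Delta$. The conditional survival probability of $A$ is then at most $\lambda\alpha^{s-1}$. That of $A\cup A'$ is at most $\lambda$ times the product of those of $A$ and $A'$.

Let $Z$ count the surviving edges through $v$ other than $e$. Since $\mu\le\Delta$, under the conditioning we have
$$\mathbb EZ\le\lambda\mu\le\mu+s\le2\mu,\qquad\operatorname{Var}Z\le\mathbb EZ+\frac s\Delta(\mathbb EZ)^2\le5s\mu.$$
If $Z+1>(1+1/s)\mu$, then $Z-\mathbb EZ>\mu/s-s-1\ge\mu/(2s)$. By Chebyshev's inequality this has probability at most $20s^3/\mu\le1/(2s^2)$. A union bound over $v\in e$ shows that, given its survival, $e$ belongs to $\mathcal E'$ with probability at least $1-1/(2s)$. □

**Lemma 4.** *Let $\mathcal E$ be a linear $s$-uniform hypergraph with $s\ge2$ and all degrees at most $\Delta$. Retain each vertex independently with probability $p$, where $p^{s-1}\Delta\ge40s^52^s$. Then a maximum matching on the retained vertices has expected size at least $p|\mathcal E|/(100\Delta)$.*

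*Proof.* Apply Lemma 3 with $\pi=0$ and $\alpha=p$. This gives a hypergraph $\mathcal E_0$ on the retained vertices with degrees at most $\Delta_0=(1+1/s)p^{s-1}\Delta$. It satisfies
$$r_0:=\frac{\mathbb E|\mathcal E_0|}{\Delta_0}\ge\frac{p|\mathcal E|}{2\Delta}.$$

Now let $\alpha=1-1/(2s)$, so that $\alpha^s\ge1/2$, and put $\Delta_{i+1}=(1+1/s)\alpha^{s-1}\Delta_i$. For $i=0,\dots,s-1$, obtain $\mathcal E_{i+1}$ by applying Lemma 3 to $\mathcal E_i$ with $\pi_i=1/(2s\Delta_i)$. A vertex lies in no marked edge with probability at least $1-\pi_i\Delta_i=\alpha$, so suitable coins exist. The other hypothesis holds because $\alpha^{s-1}\Delta_i\ge2^{-s}\Delta_0\ge40s^5$.

The ratios $r_i=\mathbb E|\mathcal E_i|/\Delta_i$ satisfy $r_{i+1}\ge r_i\alpha^2/(1+1/s)$. Since $\alpha^{2s}\ge1/4$ and $(1+1/s)^s\le3$, we have $r_i\ge r_0/12$ for all $i\le s$.

In round $i$, select the marked edges that meet no other marked edge. Each edge of $\mathcal E_i$ is selected with probability at least $\pi_i(1-s\Delta_i\pi_i)=1/(4s\Delta_i)$. The vertices of marked edges do not survive, so the edges selected in all rounds form a matching. Its expected size is at least
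$$\sum_{i=0}^{s-1}\frac{r_i}{4s}\ge\frac{r_0}{48}\ge\frac{p|\mathcal E|}{96\Delta}.\qquad\square$$

We apply this to lines in a grid. For integers $s\ge2$ and $\Delta\ge1$, let $G(s,\Delta)=[s]\times[2s\Delta]$. Take as edges the sets
$$\{(i,ai+b):i\in[s]\},\qquad a\in[\Delta],\ b\in[s\Delta].$$
These $s\Delta^2$ edges are closed sets of dimension one. They form a linear hypergraph on $2s^2\Delta$ points with degrees at most $\Delta$. Under the hypothesis of Lemma 4, a maximum matching on the retained points therefore covers an expected fraction at least $p/200$ of the grid.

### 6.3 Partitions into Monochromatic Lines

One grid lets us cover a constant fraction of a random color class by long disjoint lines. To cover the rest, we take a product of grids and use shorter lines as the uncovered set becomes sparser. The product structure provides independence at every stage. Call a partition of a two-colored point set *good* if its parts are monochromatic closed sets of dimension at most one.

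**Lemma 5.** *For every integer $K\ge1$ there is a finite set $Y$ in some Euclidean space, with $|Y|=\Omega(K\log(2K))$, such that every two-coloring of $Y$ has a good partition with at most $K$ parts.*

*Proof.* Let $t\ge2$ be an integer. Set $\gamma=1/200$, $\rho=1-\gamma/2$ and $J=\lceil400\ln t\rceil$, so that $\rho^J\le1/t$. For $j\in[J]$ let
$$s_j=1+\lceil t/j^3\rceil,\qquad\Delta_j=40s_j^52^{(j+1)s_j},\qquad G_j=G(s_j,\Delta_j).$$
Let $X=G_1\times\dots\times G_J\subset\mathbb{R}^{2J}$. Then
$$\log|X|=O\Big(\sum_jjs_j\Big)=O(t+J^2)=O(t).$$
A *$j$-fiber* is a copy of $G_j$ obtained by fixing the components in all other factors. The edges of a fiber are closed in $X$.

Color $X$ red and blue uniformly at random. Initially the red points are *free*. For $j=1,\dots,J$, in every $j$-fiber select a maximum matching on the free points. Use a fixed rule that depends only on the corresponding subset of $G_j$. Matched points cease to be free. Let $u_j$ be the expected fraction of $X$ that is free after stage $j$, so that $u_0=1/2$.

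By induction, whether $x=(x_1,\dots,x_J)$ is free before stage $j$ is a function of the colors on
$$G_1\times\dots\times G_{j-1}\times\{(x_j,\dots,x_J)\},$$
and this function depends only on $x_1,\dots,x_{j-1}$. For distinct points of one $j$-fiber these sets are disjoint. Hence the points of the fiber are free independently, with a common probability $p$ that may depend on the fiber.

Put $p_j=\rho^{j-1}/2\ge2^{-j}$. If $p\ge p_j$, then Lemma 4 applies, and stage $j$ matches an expected fraction at least $\gamma p$ of the fiber. For every $p$, this fraction is therefore at least $\gamma(p-p_j)$. Averaging over the fibers gives
$$u_j\le(1-\gamma)u_{j-1}+\gamma\rho^{j-1}/2,$$
and so $u_j\le\rho^j$ by induction.

The selected edges, together with the remaining free points as singletons, partition the red points. The expected number of parts is at most
$$|X|\Big(u_J+\sum_{j=1}^J\frac{u_{j-1}}{s_j}\Big)\le\frac{|X|}{t}\Big(1+\sum_{j\ge1}j^3\rho^{j-1}\Big)=O(|X|/t).$$
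The same holds for blue. By Markov's inequality, there is an absolute constant $C$ such that $|X|\le2^{Ct}$ and at least half of all colorings have a good partition with at most $C|X|/t$ parts.

The Sauer–Shelah lemma [18] states that a family of more than $\sum_{i<h}\binom{|X|}{i}$ two-colorings of $X$ induces all two-colorings on some subset of size $h$. Since $|X|$ is even, it applies to our family with $h=|X|/2$. Let $Y_0$ be the resulting subset. A good partition of $X$ restricts to a good partition of $Y_0$. So *every* coloring of $Y_0$ has a good partition with at most $L$ parts, for some positive integer $L\le\min\{|Y_0|,\,2C|Y_0|/t\}$.

If $K<2^{2C}$, let $Y$ be any set of $K$ points and use singletons. Otherwise take $t=\lfloor(\log K)/C\rfloor$, so that $L\le|X|\le K$, and let $Y=Y_0\times[\lfloor K/L\rfloor]$. Partitioning each copy of $Y_0$ separately uses at most $K$ parts, and
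$$|Y|\ge\frac{K|Y_0|}{2L}\ge\frac{Kt}{4C}.\qquad\square$$

**Theorem 3.** *Let $k\ge2$ and $d\ge3$. Suppose that a randomized algorithm for clustering $k$ hyperplanes in $\mathbb{R}^d$ finds the target within $Q$ queries with probability at least $2/3$, for every instance and every teacher. Then $Q=\Omega(kd\log k)$, with an absolute implied constant.*

*Proof.* First suppose $k\ge4$. Let $K=\lfloor k/4\rfloor$ and $r=\lfloor(d-1)/2\rfloor$, and take $Y\subset\mathbb{R}^n$ from Lemma 5. Let $X\subset(\mathbb{R}^{n+1})^r$ be the union of $r$ copies of $Y$, where the $i$th copy of $y$ has $(y,1)$ in block $i$ and zeros elsewhere. Then $N=|X|=\Omega(kd\log k)$.

A union of closed sets, one from each copy and possibly empty, is closed in $X$. To see this, restrict to block $i$ an affine combination that represents a point of copy $i$. The last coordinate of the block shows that the restriction is again an affine combination.

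Given $f:X\to\{0,1\}$, take a good partition of each copy with at most $K$ parts. For each label and each $j\in[K]$, unite the $j$th parts having that label from all the copies. This partitions $X$ into at most $2K$ monochromatic closed sets. Each is spanned by at most $2r$ points.

For every such set $P$, with label $b$, form the two sets
$$P\times\{z\in\{0,1\}^2:z_b=c\},\qquad c\in\{0,1\}.$$
They are closed in $S=X\times\{0,1\}^2$ and have dimension at most $2r\le d-1$. Together they form a clustering compatible with $f$ that has at most $4K\le k$ parts. By Lemma 1, a single embedding of $S$ in $\mathbb{R}^d$ makes these clusterings valid targets for all $f$ simultaneously.

Choose $f$ uniformly and use the label teacher. If $N\ge64$, Lemma 2 shows that the learner succeeds within $N/8$ queries with probability at most $e^{-4}$. Hence $Q>N/8$. If $N<64$, the bound $Q\ge1$ suffices.

For $k\in\{2,3\}$ we need only $Q=\Omega(d)$. Label $d$ affinely independent points uniformly at random, and let the label classes be the target. While at least two labels are unread, the teacher can perform the following trial. If an unread point shares a hypothesis cluster with another point, it reads both labels and requests a `split` if they differ. Otherwise it reads the labels of two unread singletons and requests a `merge` if they agree. Each trial produces a valid request with conditional probability $1/2$, and at least $\lfloor d/2\rfloor$ trials are available. The proof of Lemma 2 now gives $Q=\Omega(d)$. □

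## 7 Cryptographic Lower Bounds on Time

Algorithm 1 makes few queries and Algorithm 2 runs in polynomial time. In this section we give evidence that no algorithm does both when $k$ and $d$ grow. We use the exponential form of Regev's learning with errors (LWE) assumption [16].

**Assumption 1.** There are constants $\varepsilon,\kappa>0$, moduli $2\le q=q(n)\le n^\kappa$, and distributions $\chi_n$ on $\mathbb Z$ with $\Pr_{e\sim\chi_n}(|e|\ge q/8)\le2^{-n}$, for which the following holds. For all large $n$, no circuit of size $2^{\varepsilon n}$ distinguishes, with advantage $1/2$, a list of pairs
$$(a_j,\ \langle a_j,s\rangle+e_j\bmod q)$$
from an equally long list of uniform elements of $\mathbb Z_q^{n+1}$. Here $s$ and the $a_j$ are uniform in $\mathbb Z_q^n$, the $e_j$ have distribution $\chi_n$, and all are independent.

The usual candidate has discrete Gaussian errors of polynomial width and a sufficiently larger polynomial modulus. See [6] for a discussion of this assumption.

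As in [13], we compare a learner's behavior on pseudorandom and random labels. Our labeled points are encryptions of random bits, following Kearns and Valiant [11] and, for lattice-based encryption, Klivans and Sherstov [12]. We trade dimension for the number of clusters by Kronecker substitution, in analogy with the dimension–modulus tradeoff of Brakerski et al. [7]. The label teacher lets the reduction answer queries without knowing the clusters. Time in this section counts bit operations.

**Theorem 4.** *Under Assumption 1 there are constants $c,C>0$ with the following property. Fix a randomized clustering algorithm, let $d$ be sufficiently large, let $k\ge d^C$, and put*
$$\Lambda=k^{\,cd/\log(d\log k)}.$$
*For every multiple $m$ of $4$ with $256\le m\le\Lambda$, there are an instance with $m$ points on $k$ hyperplanes of $\mathbb{R}^d$ and a teacher for which the algorithm has probability less than $2/3$ of finding the target within $m/32$ queries and time $\Lambda$. The coordinates are integers between $0$ and $\max\{k,m\}$.*

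*Proof.* Let $\beta=2\kappa+2$, $C=8\beta$ and $L=d\log k$. Set
$$n=\Big\lfloor\frac{L}{8\beta\log L}\Big\rfloor,\qquad B=(n+1)q^2,\qquad\ell=\Big\lceil\frac{n+1}{d-3}\Big\rceil.$$
For large $d$ we have $\log B\le\beta\log L$ and $\ell\le2n/d+1$. Therefore
$$2\ell\log B\le\tfrac12\log k+2\beta\log d+2\beta\log\log k\le\log k,$$
and in particular $2B^{2\ell-1}\le k$.

Pad each vector $u\in\{0,\dots,q-1\}^{n+1}$ with zeros, and index its coordinates as $u_{h,i}$ with $h\in[d-3]$ and $0\le i<\ell$. Define $\phi(u),\psi(u)\in\mathbb Z^{d-3}$ by
$$\phi(u)_h=\sum_iu_{h,i}B^i,\qquad\psi(u)_h=\sum_iu_{h,i}B^{\ell-1-i}.$$
For two such vectors $u$ and $\sigma$, expand $\langle\phi(u),\psi(\sigma)\rangle$ in powers of $B$. Each coefficient is at most $(n+1)(q-1)^2<B$, so there are no carries. The inner product is thus a nonnegative integer less than $B^{2\ell-1}$, and its base-$B$ digit in position $\ell-1$ is $\langle u,\sigma\rangle$.

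Suppose that for these $k,d,m$ the algorithm succeeds within the stated bounds with probability at least $2/3$, for all such instances and all teachers. We construct a distinguisher. Given $N=m/4$ pairs $(a_j,b_j)$, it chooses uniform bits $y_j$ and sets
$$u_j=\big(a_j,\ b_j+y_j\lfloor q/2\rfloor\bmod q\big),\qquad x_j=(\phi(u_j),j)\in\mathbb Z^{d-2},\qquad f(x_j)=y_j.$$
It runs the algorithm on $S=\{x_1,\dots,x_N\}\times\{0,1\}^2$ against the label teacher, for at most $N/8=m/32$ queries and $\Lambda$ steps of the algorithm. It accepts if the teacher gives up, and rejects in all other cases.

If the pairs are uniform, then the labels are uniform and independent of $S$. By Lemma 2(b), the distinguisher accepts with probability at most $e^{-4}$.

Now suppose that the pairs are LWE samples. Except with probability $N2^{-n}$, all errors satisfy $|e_j|<q/8$. Assume this holds, and let $\sigma=(-s\bmod q,\,1)$. Then
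$$\langle u_j,\sigma\rangle\equiv e_j+y_j\lfloor q/2\rfloor\pmod q,$$
and this residue determines $y_j$. Hence there is a function $g:\{0,\dots,B^{2\ell-1}-1\}\to\{0,1\}$ with $f(x_j)=g(\langle x_j,w\rangle)$ for all $j$, where $w=(\psi(\sigma),0)$. Consider the at most $k$ hyperplanes
$$H_{v,\tau}=\big\{(x,z_0,z_1):\ 2\langle x,w\rangle+z_{g(v)}=2v+\tau\big\},\qquad0\le v<B^{2\ell-1},\quad\tau\in\{0,1\}.$$
By parity, a point of $S$ lies on $H_{v,\tau}$ if and only if $\langle x,w\rangle=v$ and $z_{g(v)}=\tau$. Each point therefore lies on exactly one hyperplane, and the resulting target is compatible with $f$. By Lemma 2(a), the distinguisher accepts with probability at least $2/3-N2^{-n}$.

We have $\Lambda=2^{cL/\log L}$. For large $d$, the distinguisher can be implemented by a circuit of size $\Lambda^{O(1)}=2^{O(c\beta n)}$, with its random bits fixed by averaging. If $c$ is small enough, this size is less than $2^{\varepsilon n}$ and the advantage exceeds $1/2$. This contradicts Assumption 1. □

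For example, take $k=\lceil d^C\rceil$ and let $m$ be a sufficiently large polynomial in $d$. Then every algorithm that makes $\mathrm{poly}(k,d,\log m)$ queries needs time $2^{\Omega(d)}$. On these instances Algorithm 1 takes time $2^{O(d\log d)}$.

## 8 Conclusion

Clustering $k$ hyperplanes in $\mathbb{R}^d$ takes $\Theta(kd\log k)$ queries for all $k\ge2$ and $d\ge3$. The optimal bound is attained deterministically, in time quadratic in the sample size. Any polynomial bound in $k$ and $d$ requires impure hypotheses and, under exponential LWE, time exponential in $d$.

Two questions remain open.

1. Can the factor $\log(d\log k)$ between the exponents in Theorems 1 and 4 be removed?
2. For fixed $k$ and growing $d$, how many queries does a polynomial-time algorithm need? Our bounds are $\Omega(d)$ and $O(d^k)$.
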